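# The Sample Complexity of $\ell_p$ Regularization in Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the function-space limit and the sample complexity of wide ReLU networks regularized by the $\ell_p$ norm of their weights, $2\le p\le\infty$. For inputs with i.i.d. coordinates, and up to logarithmic factors, the number of samples needed with $\ell_\infty$ lies between the number needed with $\ell_2$ and its square, and both extremes occur.

**Keywords:** ReLU networks, infinite width, implicit bias, sample complexity

## 1. Introduction

Several common optimizers are now known to favor a particular norm of the weights. On homogeneous networks, gradient descent approaches stationary points of margin maximization under the $\ell_2$ norm (Lyu and Li, 2020). Steepest descent does the same for its own norm, which for sign descent is $\ell_\infty$ (Tsilivis et al., 2024). The $\ell_\infty$ norm also governs Adam on separable linear problems (Zhang et al., 2024), and it is the norm that AdamW constrains (Xie and Li, 2024).

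But a norm on the weights matters only through the functions it selects. For $\ell_2$, the least norm needed to represent a function is a meaningful complexity measure even at infinite width. For $p>2$ it is not. Duplicating units drives the norm of any network to zero, so every norm ball has unbounded capacity (Neyshabur et al., 2015).

What, then, does a very wide network of least $\ell_p$ norm compute? How many samples does it need? And how much can be gained or lost by replacing $\ell_2$ with $\ell_\infty$?

We answer these questions at every fixed depth. In Section 3 we show that the rescaled $\ell_p$ cost converges to an explicit measure $\Gamma_p$. For $p=\infty$ this is a product of $\ell_1/\ell_\infty$ group-lasso penalties. In Section 4 we convert networks that are cheap for one norm into networks that are cheap for another, with a loss whose exponent does not depend on the depth. In Section 5 we take inputs with i.i.d. coordinates in $[0,1]^D$ and show that, for *every* labeling of them, the sample complexity $N_p$ is the square of the $\Gamma_p$-cost of a good predictor. Up to logarithmic factors and a fixed slack in the risk, and for sample sizes up to $\exp(D^{1/4})$, this gives
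$$N_2\ \lesssim\ N_\infty\ \lesssim\ N_2^{\,2}.$$
Both inequalities are tight. For example, learning $\operatorname{sign}(x_1-x_2)$ with the hinge loss takes $\tilde\Theta(D)$ samples under $\ell_2$ and $\tilde\Theta(D^2)$ under $\ell_\infty$. Our results concern global optima of the regularized problems, not the trajectories of the optimizers.

Earlier function-space descriptions center on $\ell_2$ (Savarese et al., 2019; Chen, 2024; Ongie and Parhi, 2026). Celentano et al. (2021) treat other exponents, with a frozen random first layer. Adaptive methods have been compared with gradient descent on particular data models, with either coming out ahead (Wilson et al., 2017; Vasudeva et al., 2025). We know of no earlier comparison of these norms that covers all targets and depths. Our lower bounds set the cost of memorizing a sample against the cost of approximating the target, as Ardeshir et al. (2023) and Parkinson et al. (2024) do for $\ell_2$. To make that argument sharp we prove an exact, $\ell_\infty$ counterpart of the small-weight memorization theorem of Bubeck et al. (2020).

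## 2. Preliminaries: Networks, Norms and Learning Rules

Fix a depth $d\ge2$ and let $\sigma(z)=\max(z,0)$. A network on $\mathbb R^D$ computes the scalar function
$$f_W(x)=W_d\,\sigma(W_{d-1}\cdots\sigma(W_1x)).$$
It has *width* $H$ if each hidden layer has at most $H$ units. Let $\|A\|_{p,q}$ be the $\ell_q$ norm of the vector of $\ell_p$ norms of the rows of $A$, and put
$$\mu_{p,q}(W)=\Big(\sum_{l=1}^d\|W_l\|_{p,q}^q\Big)^{1/q},$$
with the usual conventions for infinite exponents. Throughout, $2\le p\le\infty$, $1/p+1/p^*=1$ and $q\ge p^*$. The choice $q=p$ gives the $\ell_p$ norm of all the weights.

Examples $(x,y)$ are drawn from a distribution on $[-1,1]^D\times[-1,1]$. The loss $\ell(\hat y,y)$ is non-negative, 1-Lipschitz in $\hat y$, and satisfies $\ell(y,y)=0$. The absolute loss qualifies, as does the hinge loss with labels $\pm1$. We write $R$ for the risk and $\hat R$ for the empirical risk on $m$ independent examples.

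We say the inputs are *i.i.d.* if their coordinates are independent with a fixed, common, non-degenerate law on $[0,1]$, and $D$ exceeds a constant depending on that law. This includes the uniform distributions on $\{0,1\}^D$ and $[0,1]^D$. Nothing is assumed about $y$ given $x$. Positive constants $c,C$ depend only on $d$ and, for i.i.d. inputs, on the coordinate law.

A *regularized solution* of width $H$ and radius $t$ minimizes $\hat R(f_W)$ subject to $\mu_{p,q}(W)\le t$, and has least norm among the minimizers. Solutions exist by compactness. As $t$ varies, they include every minimizer of $\hat R$ plus a strictly increasing function of the norm. They also include the least-norm networks with zero training loss, which for the hinge loss are the maximum-margin networks.

The *sample complexity* $N_p(\rho)$ is the least $m$ with the following property, for $q=p$: for every $H\ge4m$ there is a radius at which, with probability at least $1/2$, all regularized solutions have risk at most $\rho$.

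## 3. The Wide Limit

We rescale the norm at width $H$ by an increasing transformation, which does not change the solutions it selects:
$$\bar\mu_H(W)=D^{1/p^*}H^{(d-1)(1/p^*-1/q)}\big(\mu_{p,q}(W)/d^{1/q}\big)^d .$$
Its limit will be
$$\Gamma_p(W)=D^{1/p^*}\prod_{l=1}^d\|W_l\|_{p,p^*},\qquad \Gamma_p(f)=\inf_{f_W=f}\Gamma_p(W),$$
where the infimum is over all finite widths.

It helps to write $\Gamma_p$ in terms of averages. A *$p$-averaged network* has a positive probability vector $\pi_l$ on each layer, with $\pi_0$ uniform on the inputs. Starting from $o_0(v)=x_v$, it computes
$$z_l(u)=\sum_v\pi_{l-1}(v)K_l(u,v)\,o_{l-1}(v),\qquad o_l(u)=\sigma(z_l(u)),$$
where $\|K_l(u,\cdot)\|_{L^p(\pi_{l-1})}\le1$ for every unit $u$. Its output is $z_d$. On $[-1,1]^D$, all these values lie in $[-1,1]$. For $p=2$ this is a finite form of the neural Hilbert ladders of Chen (2024).

**Claim 1.** *A function is computed by a width-$h$ network with $\Gamma_p(W)\le B$ if and only if it is $B$ times the output of a $p$-averaged network of width $h$. In particular, $\Gamma_p(f)\le\Gamma_r(f)$ for $p\le r$.*

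**Proof.** Relate the two parametrizations by
$$W_l[u,v]=\pi_l(u)^{1/p^*}K_l(u,v)\,\pi_{l-1}(v)^{1/p}.$$
By induction and homogeneity, the pre-activation of unit $u$ under $W$ is $D^{1/p^*}\pi_l(u)^{1/p^*}z_l(u)$. Thus $f_W=D^{1/p^*}z_d$. Moreover,
$$\|W_l[u,:]\|_p=\pi_l(u)^{1/p^*}\|K_l(u,\cdot)\|_{L^p(\pi_{l-1})}.$$
An averaged network therefore gives $\|W_l\|_{p,p^*}\le1$. Conversely, given $W$ with $f_W\ne0$, repeatedly delete units with zero incoming weights, and scale each layer to $\|W_l\|_{p,p^*}=1$. Taking $\pi_l(u)=\|W_l[u,:]\|_p^{p^*}$ makes every row of $K_l$ have norm one. Rescaling the output completes both directions. The last assertion holds because $L^p(\pi)$ norms increase with $p$. ∎

**Theorem 1.** *Every width-$H$ network satisfies $\Gamma_p(W)\le\bar\mu_H(W)$. For every network $V$ of width $h<H$, some width-$H$ network $W$ satisfies $f_W=f_V$ and*
$$\bar\mu_H(W)\le(1-h/H)^{-(d-1)/p^*}\,\Gamma_p(V).$$
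*Consequently, for any non-empty set $\mathcal C$ of functions computed by depth-$d$ networks,*
$$\lim_{H\to\infty}\ \inf_{f_W\in\mathcal C}\bar\mu_H(W)=\inf_{f\in\mathcal C}\Gamma_p(f).$$

**Proof.** Hölder's inequality gives $\|W_l\|_{p,p^*}\le H^{1/p^*-1/q}\|W_l\|_{p,q}$ for $l<d$, and the two norms agree for $l=d$. The arithmetic-geometric mean inequality then gives the first assertion.

For the second we use the duplication and balancing operations of Neyshabur et al. (2015), with unequal numbers of copies. Write $f_V$ as $\Gamma_p(V)$ times an averaged network. Replace each hidden unit $v$ of layer $l$ by $n_v=\lceil(H-h)\pi_l(v)\rceil$ copies. This uses at most $H$ units per layer.

Give the first layer the weights $K_1(u,v)/D$, so its rows have $\ell_p$ norm at most $D^{-1/p^*}$. In later layers, connect each copy of $v$ to each copy of $u$ with weight $\pi_{l-1}(v)K_l(u,v)/n_v$. The function is unchanged. Since $\pi_{l-1}(v)/n_v\le1/(H-h)$, these rows have $\ell_p$ norm at most $(H-h)^{-1/p^*}$. Restoring the output factor,
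$$\prod_l\|W_l\|_{p,q}\le\Gamma_p(V)\,D^{-1/p^*}H^{(d-1)/q}(H-h)^{-(d-1)/p^*}.$$
Rescale the layers to equal norms, keeping their product. The left side then equals $(\mu_{p,q}(W)/d^{1/q})^d$, as required. The limit follows from the two inequalities. ∎

Taking $\mathcal C$ to be the functions that separate a sample with unit margin, we see that maximum-margin networks asymptotically minimize $\Gamma_p$. Bounding the largest weight of a wide network thus amounts to penalizing
$$\prod_l\ \sum_u\ \max_v|W_l[u,v]| .$$
Note also that $q$ disappears. For instance, bounding the $\ell_2$ norm of each unit separately has the same limit as weight decay.

### 3.1 Convexity

For $d=2$, Hölder's inequality and rescaling of individual units give
$$D^{-1/p^*}\Gamma_p(f)=\inf\Big\{\sum_j|a_j|\,\|w_j\|_p:\ f=\sum_ja_j\sigma(w_j\cdot x)\Big\}.$$
This is the cost used in convex neural networks (Bach, 2017). It is convex in $f$ and non-increasing in $p$, and $p$ enters only through the input weights. All of this fails in deeper networks.

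**Theorem 2.** *Let $d\ge3$, $D=2n$ and $f_n(x)=\sum_{k=1}^n\max(0,x_{2k-1},x_{2k})$ on $\mathbb R^D$. Then*
$$c\,n^{2-1/p}\le D^{-1/p^*}\Gamma_p(f_n)\le C\,n^{2-1/p}.$$

**Proof sketch.** We take directional derivatives in one block of coordinates after another. Each unit can leave its kink only once, so some block moves only an $O(1/n)$ share of the units. Computing that block requires two such units along a path, and this forces a large overall scale. Appendix C has the complete proof. ∎

Each summand alone has constant cost on this scale. Keeping $n$ of them side by side costs $n^{3/2}$ under $\ell_2$ and $n^2$ under $\ell_\infty$. A comparison of the two norms must therefore account for the hidden layers.

## 4. Changing the Exponent

Claim 1 bounds $\Gamma_p$ by $\Gamma_r$ when $p<r$. We now prove an approximate converse. Discarding the large entries of each $K_l$ separately would lose a polynomial factor at every layer. We instead limit the *product* of the large entries along each path, using a counter attached to each unit.

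**Theorem 3.** *Let $2\le p<r\le\infty$, let $W$ have width $h$ and $\Gamma_p(W)\le B$, and let $0<\epsilon\le B$. There is a network $W'$ of the same depth and of width $Ch\log(2B/\epsilon)$ such that*
$$\sup_{x\in[-1,1]^D}|f_{W'}(x)-f_W(x)|\le\epsilon,\qquad 
\frac{\Gamma_r(W')}{\epsilon}\le C\Big(\frac B\epsilon\Big)^{p^*/r^*}\log^{d-1}\frac{2B}{\epsilon}.$$

**Proof.** By scaling and Claim 1, assume that $B=1$ and the network is $p$-averaged. Give each edge the level
$$j(u,v)=\big\lfloor\log_2\max(1,|K_l(u,v)|)\big\rfloor,$$
and let $S=\lceil\log_2(2^d/\epsilon)/(p-1)\rceil$. For each unit $u$ and each budget $s\in\{0,\dots,S\}$, define
$$\tilde z_l(u,s)=\sum_v\pi_{l-1}(v)K_l(u,v)\,\tilde o_{l-1}\big(v,\,s-j(u,v)\big),\qquad\tilde o_l(u,s)=\sigma(\tilde z_l(u,s)).$$
Here $\tilde o_0(v,s)=x_v$ for $s\ge0$, and $\tilde o_l(v,s)=0$ for $s<0$. The new output is $\tilde z_d$ at budget $S$.

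*Error.* We claim that $|\tilde o_l(u,s)-o_l(u)|\le2^{l-(p-1)s}$ for all $s\le S$. This holds for $s<0$ because $|o_l|\le1$, and it holds for $l=0$. For $s\ge0$, the inductive hypothesis gives
$$|\tilde z_l(u,s)-z_l(u)|\le2^{l-1-(p-1)s}\sum_v\pi_{l-1}(v)\,|K_l(u,v)|\,2^{(p-1)j(u,v)}.$$
The sum is at most $\sum_v\pi_{l-1}(v)\max(1,|K_l(u,v)|^p)\le2$. This proves the claim and bounds the output error by $2^{d-(p-1)S}\le\epsilon$.

*Cost.* Put $a=1-p/r$. For $l\ge1$, divide the value of the copy $(u,s)$ by $2^{as}\,2^l(S+1)^{l-1}$. Give each hidden copy the probability $\pi_l(u)/(S+1)$. For $l\ge2$, the resulting kernel entry from $(v,s-j)$ to $(u,s)$ is
$$K'=\tfrac12\,2^{-aj}K_l(u,v),\qquad j=j(u,v)\le s,$$
and the entries from the other copies of $v$ are zero. For $l=1$, the entry from input $v$ is $\frac12 2^{-as}K_1(u,v)$ if $j\le s$, and zero otherwise.

Since $|K_l(u,v)|\le2^{j+1}$, in both cases $|K'|\le|K_l(u,v)|^{p/r}$, which for $r=\infty$ means $|K'|\le1$. The rescaled network is therefore $r$-averaged, and Claim 1 gives
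$$\Gamma_r(W')\le2^{aS}\,2^d(S+1)^{d-1}.$$
Finally, $2^{aS}\le2(2^d/\epsilon)^{a/(p-1)}$ and $a/(p-1)=p^*/r^*-1\le1$. ∎

## 5. Sample Complexity

### 5.1 Generalization and Memorization

Neyshabur et al. (2015, Theorem 1) show that, at any width, networks with $\prod_l\|W_l\|_{2,2}\le\gamma$ have Rademacher complexity at most $2^d\gamma\max_i\|x_i\|_2/\sqrt m$. Our inputs have norm at most $\sqrt D$. By symmetrization, contraction (Ledoux and Talagrand, 1991) and Markov's inequality, for each $B$ the following holds with probability at least $0.9$:
$$R(f)-R(g)\le\hat R(f)-\hat R(g)+\frac{CB}{\sqrt m}\qquad\text{whenever }\Gamma_2(f),\Gamma_2(g)\le B. \tag{1}$$

Costs well below $\sqrt m$ thus ensure generalization. A cost slightly above $\sqrt m$ suffices to fit arbitrary labels, even for the largest of our measures.

**Theorem 4.** *Let the inputs be i.i.d. and $m\le\exp(D^{1/4})$. With probability at least $0.9$ over $x_1,\dots,x_m$, for every $y\in[-1,1]^m$ there is a network of width $m+1$ with $f_W(x_i)=y_i$ for all $i$ and*
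$$\Gamma_\infty(W)\le C\sqrt m\,\log^4(mD).$$

**Proof sketch.** We interpolate with an average of functions $(V\cdot z)e^{\mathrm i w\cdot z}$, where $z$ is a centered version of $x$ and $w$ is Gaussian. The phases at the sample points behave like independent variables up to moments of logarithmic order. This makes every coordinate of the coefficient vector $V$ small. Each such function is then written as a combination of ReLU units with uniformly small weights. Appendix A has the complete proof. ∎

**Theorem 5.** *The following hold for every $q\ge p^*$.*

*(a) For any distribution, any $f$ with $\Gamma_p(f)<B$, and any $H\ge4m$, there is a radius at which, with probability at least $0.9$, all regularized solutions have risk at most $R(f)+CB/\sqrt m$.*

*(b) Let the inputs be i.i.d. and $m\le\exp(D^{1/4})$. With probability at least $0.9$, all regularized solutions, at all widths $H\ge4m$ and all radii, satisfy $\Gamma_p(W)\le C\sqrt m\log^4(mD)$.*

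**Proof.** (a) Lemma 1 in Appendix B gives a width-$m$ network $V$ with $\Gamma_p(V)\le CB$ and $R(f_V)\le R(f)+CB/\sqrt m$. By Theorem 1, $f_V$ has a width-$H$ representation with $\bar\mu_H\le C'B$. Choose the radius corresponding to $\bar\mu_H=C'B$. By Theorem 1 and Claim 1, every function in this ball has $\Gamma_2\le C'B$. Apply (1) with $g=f_V$.

(b) Theorem 4, Claim 1 and Theorem 1 give a width-$H$ network with zero training loss and $\bar\mu_H\le C\sqrt m\log^4(mD)$. No regularized solution can have larger norm than this network. Now use $\Gamma_p\le\bar\mu_H$. ∎

Let $A_p(\rho)=\inf\{\Gamma_p(f):R(f)\le\rho\}$ be the cost of reaching risk $\rho$. For $0<\epsilon\le1$, part (a) gives
$$N_p(\rho+\epsilon)\le C\,\frac{(1+A_p(\rho))^2}{\epsilon^2}. \tag{2}$$
Suppose the inputs are i.i.d. and $N_p(\rho)\le\exp(D^{1/4})$. The event in (b) intersects the event that defines $N_p(\rho)$, so
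$$A_p(\rho)^2\le C\,N_p(\rho)\log^8\!\big(D\,N_p(\rho)\big). \tag{3}$$
Thus $A_p^2$ determines the sample complexity of each individual problem. Because (b) covers all radii at once, choosing the radius with knowledge of the test risk would not avoid the lower bound.

### 5.2 Comparing the Norms

We can now state our main result. Here $\tilde O$ hides a power, depending only on $d$, of $\log(DN/\epsilon)$.

**Theorem 6.** *Let the inputs be i.i.d., with arbitrary labels. Let $2\le p<r\le\infty$, $0<\epsilon\le1$ and $N\le\exp(D^{1/4})$. Then*
$$N_r(\rho)\le N\ \Longrightarrow\ N_p(\rho+\epsilon)=\tilde O\big(N/\epsilon^2\big),$$
$$N_p(\rho)\le N\ \Longrightarrow\ N_r(\rho+\epsilon)=\tilde O\Big(\big(N/\epsilon^2\big)^{p^*/r^*}\Big).$$

**Proof.** For the first implication, combine (3), the inequality $A_p\le A_r$, and (2).

For the second, (3) provides a network of risk at most $\rho$ with $\Gamma_p\le B=\tilde O(\sqrt N)$, where we may take $B\ge1$. Theorem 3 at accuracy $\epsilon/2$ gives
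$$A_r(\rho+\epsilon/2)=\tilde O\big(\epsilon(B/\epsilon)^{p^*/r^*}\big).$$
Apply (2) with slack $\epsilon/2$. ∎

For $p=2$ and $r=\infty$, the exponent $p^*/r^*$ equals two at every depth. The upper-bound argument also applies to maximum-margin classification, with no independence assumption and no radius to tune.

**Corollary 1.** *Let $2\le p<r\le\infty$, and suppose $y\in\{\pm1\}$ and $yf_V(x)\ge1$ almost surely, where $V$ has width $h$ and $\Gamma_p(V)\le B$. For any $H\ge Ch\log(2B)$, with probability at least $0.9$, every width-$H$ network maximizing the training margin under the $\ell_r$ norm has classification error at most*
$$C\,B^{p^*/r^*}\log^{d-1}(2B)/\sqrt m .$$

**Proof.** Note that $B\ge1$. Apply Theorem 3 with $\epsilon=1/2$, double the output, and realize the result at width $H$ by Theorem 1. This network has zero hinge risk. A maximum-margin network, scaled to unit margin, has no larger norm and has zero training loss. Inequality (1) bounds its hinge risk, and hence its error. ∎

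### 5.3 Tightness

A single family of halfspaces covers the whole range allowed by Theorem 6.

**Theorem 7.** *Let $x$ be uniform on $[0,1]^D$, let $1\le k\le D/2$, and let $y=\operatorname{sign}\sum_{t=1}^k(x_{2t-1}-x_{2t})$. For the hinge loss and any fixed $\rho\in(0,1)$, up to powers of $\log D$,*
$$N_p(\rho)=\tilde\Theta\big(D\,(D/k)^{1-2/p}\big).$$

**Proof.** Put $Q=D^{1/p^*}k^{1/p-1/2}$, so that $Q^2$ is the claimed rate.

The variable $T=k^{-1/2}\sum_{t\le k}(x_{2t-1}-x_{2t})$ is log-concave with variance $1/6$. A log-concave density of unit variance is bounded by one (Lovász and Vempala, 2007), so $\Pr(|T|\le\delta)\le5\delta$. The linear function $10T/\rho$ therefore has risk at most $\rho/2$. Passing it through the layers as $\sigma(z)-\sigma(-z)$ shows that its $\Gamma_p$-cost is at most $CQ/\rho$. The upper bound follows from (2).

For the lower bound, take any $W$ and form the row vector $b=|W_d|\cdots|W_1|$, with entrywise absolute values. Then $f_W$ is $b_t$-Lipschitz in $x_t$. The norm $\|\cdot\|_{p,p^*}$ dominates the operator norm on $\ell_{p^*}$, so $\|b\|_p\le D^{-1/p^*}\Gamma_p(W)$. Let $\bar f$ be the average of $f_W$ over the first $2k$ coordinates. By the Efron–Stein inequality,
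$$\mathbb E|f_W-\bar f|\le\Big(\sum_{t\le2k}b_t^2\Big)^{1/2}\le(2k)^{1/2-1/p}\|b\|_p\le\sqrt2\,\Gamma_p(W)/Q .$$
The label is a fair sign independent of $\bar f$, so $R(\bar f)\ge1$. Hence $A_p(\rho)\ge(1-\rho)Q/\sqrt2$, and (3) completes the proof. ∎

When $k$ is proportional to $D$, every norm needs $\tilde\Theta(D)$ samples, matching the first part of Theorem 6. When $k=1$ we get $N_p=\tilde\Theta(D^{2/p^*})$, matching the second part for every pair $p<r$.

## 6. Summary and Open Issues

Although $\ell_p$ norms with $p>2$ collapse at infinite width, the preferences they induce have a limit, and this limit controls generalization. For i.i.d. inputs it also determines the sample complexity of every target. In that setting, moving from $\ell_2$ to $\ell_\infty$ gains at most logarithmic factors and can square the number of samples required.

Our lower bounds are for Lipschitz losses. A predictor with large hinge risk can still have the right sign, and we do not know whether Theorem 7 holds for classification error. We also make no claim that $\ell_2$ dominates when the features are dependent or have very different scales. The i.i.d. assumption enters Theorem 6 only through Theorem 4, so the comparison extends to any input distribution on $[-1,1]^D$ with the same memorization cost.

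Finally, the optimizers discussed in the introduction are only known to reach stationary points. It would be interesting to know whether the points they actually reach obey the same comparison.

## Appendix A. Proof of Theorem 4

It suffices to treat $d=2$. Each further layer can be added with two units, using $z=\sigma(z)-\sigma(-z)$, at a constant factor in cost. Let $n=\lfloor D/2\rfloor$, and define the linear maps
$$\zeta(x)=(x[2t-1]-x[2t])_{t\le n},\qquad s(x)=\frac{\sum_tx[t]}{D\,\mathbb E\,x[1]},$$
where $x[t]$ denotes a coordinate. The coordinates of $\zeta(x)$ are independent, symmetric and bounded by one, with a fixed positive variance.

### A.1 Small samples

Suppose $m\le c_0D$ for a sufficiently small constant $c_0$. Here a linear function suffices, by an argument of the type introduced by Kashin (1977).

Let $Z$ have rows $\zeta(x_i)$ and columns $Z^1,\dots,Z^n$. For a unit vector $\alpha$, the variable $\alpha\cdot Z^1$ has a fixed positive second moment and fourth moment at most three. By Hölder's inequality, $\mathbb E|\alpha\cdot Z^1|\ge c_1$. Symmetrization and contraction give
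$$\mathbb E\sup_{\|\alpha\|_2=1}\Big|\tfrac1n\|Z^\top\alpha\|_1-\mathbb E|\alpha\cdot Z^1|\Big|\le4\sqrt{m/n}.$$
For small $c_0$, with probability at least $0.9$, we thus have $\|Z^\top\alpha\|_1\ge c_1n\|\alpha\|_2/2$ for all $\alpha$.

The left side is the support function of $Z[-1,1]^n$, so this set contains the Euclidean ball of radius $c_1n/2$. Every $y\in[-1,1]^m$ therefore equals $Zw$ for some $w$ with $\|w\|_\infty\le C\sqrt m/D$. The function $w\cdot\zeta(x)$ has a two-unit representation with $\Gamma_\infty\le C\sqrt m$.

### A.2 Large samples

Now let $m>c_0D$ and $J=\lceil\log(mD)\rceil$. By Hoeffding's inequality and a union bound, with probability at least $0.9$ all $s(x_j)$ lie in $[1/2,2]$ and the vectors $z_j=\zeta(x_j)/s(x_j)$ satisfy
$$\|z_j\|_\infty\le2,\qquad c_2n\le\|z_j\|_2^2\le4n,\qquad|z_j\cdot z_k|\le C\sqrt{nJ}\quad(j\ne k).$$
Fix such a sample and any $y$, and put $y'_j=y_j/s(x_j)$.

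**Nearly independent phases.** Let $\nu\in\mathbb Z^m$ be non-zero with $\|\nu\|_1\le2J$. Its support has size at most $2J$, and $J^{3/2}=O(D^{3/8})$. Hence, for large $D$,
$$\Big\|\sum_j\nu_jz_j\Big\|_2^2\ge\big(c_2n-2JC\sqrt{nJ}\big)\|\nu\|_2^2\ge c_2n/2.$$
Draw $w\sim\mathcal N\big(0,\frac{8J^2}{c_2n}I_n\big)$ and form the random Fourier features $\chi_j=e^{\mathrm iw\cdot z_j}$ (Rahimi and Recht, 2007). For each such $\nu$,
$$0\le\mathbb E\prod_j\chi_j^{\nu_j}\le e^{-2J^2}. \tag{4}$$

For $b\in\mathbb R^m$, expand $|\sum_jb_j\chi_j|^{2J}$ over pairs of $J$-tuples, as for lacunary series (Rudin, 1960). Pairs that are rearrangements of each other contribute at most $J!\,\|b\|_2^{2J}$. By (4), the rest contribute at most $e^{-2J^2}\|b\|_1^{2J}\le\|b\|_2^{2J}$ in expectation. Therefore
$$\Big(\mathbb E\Big|\sum_jb_j\chi_j\Big|^{2J}\Big)^{1/(2J)}\le C\sqrt J\,\|b\|_2. \tag{5}$$

**An interpolating average.** Define the real matrix
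$$G_{kj}=\frac{z_k\cdot z_j}{\|z_j\|_2^2}\,\mathbb E[\chi_k\overline{\chi_j}].$$
Its diagonal entries equal one. By (4), the absolute off-diagonal entries of each row sum to at most $Cme^{-2J^2}\le1/2$. So $G\beta=y'$ has a solution with $\|\beta\|_\infty\le4$. With $V=\sum_j\beta_j\overline{\chi_j}\,z_j/\|z_j\|_2^2$, we get
$$y'_k=\mathbb E\big[(\operatorname{Re}V\cdot z_k)\cos(w\cdot z_k)-(\operatorname{Im}V\cdot z_k)\sin(w\cdot z_k)\big]. \tag{6}$$

Consider the norm
$$\|u\|_\circ=\max\big(\sqrt n\,\|u\|_\infty,\ \max_k|u\cdot z_k|\big).$$
It is the largest modulus of $n+m\le e^{2J}$ linear forms. Applied to $V$, each form is a sum $\sum_jb_j\overline{\chi_j}$ with $\|b\|_2^2\le C(1+mJ/n)\le C'mJ/n$. Applied to $w$, each form is Gaussian with standard deviation at most $CJ$. Summing the $2J$-th moments and using (5),
$$\big(\mathbb E\|V\|_\circ^{2J}\big)^{1/(2J)}\le CJ\sqrt{m/n},\qquad\big(\mathbb E\|w\|_\circ^{2J}\big)^{1/(2J)}\le CJ^{3/2}. \tag{7}$$

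**Passing to ReLU units.** The vectors $(\sigma(u\cdot z_k+b))_{k\le m}$ with $\|u\|_\circ\le1$ and $|b|\le1$ form a compact set. Let $\mathcal A$ be the norm on their span whose unit ball is their symmetric convex hull. We apply $\mathcal A$ to functions of $z$ through their values on the sample.

For smooth $\psi$ and $t\in[-1,1]$,
$$\psi(t)=\psi(-1)\sigma(1)+\psi'(-1)\sigma(t+1)+\int_{-1}^1\psi''(b)\,\sigma(t-b)\,db.$$
Consequently $\mathcal A(\cos(w\cdot z+\theta))\le2(1+\|w\|_\circ)^2$ for every $w$ and $\theta$.

Extend the identity function on $[-1,1]$ to a smooth, odd, $2\pi$-periodic function. Its Fourier series gives $t=\sum_j\lambda_j\sin(jt)$ on $[-1,1]$, with $\sum_jj^2|\lambda_j|<\infty$. Substitute $t=u\cdot z/\|u\|_\circ$, and write each product of a sine and a cosine as the average of two sines. This yields
$$\mathcal A\big((u\cdot z)\cos(w\cdot z+\theta)\big)\le C\|u\|_\circ(1+\|w\|_\circ)^2.$$
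By (6), (7) and the inequalities of Jensen and Hölder, $\mathcal A(y')\le CJ^4\sqrt{m/n}$.

Carathéodory's theorem now gives $y'_k=\sum_{j\le m+1}a_j\sigma(u_j\cdot z_k+b_j)$, with $\sum_j|a_j|\le CJ^4\sqrt{m/n}$, $\|u_j\|_\circ\le1$ and $|b_j|\le1$. By homogeneity, the network
$$f(x)=\sum_{j\le m+1}a_j\,\sigma\big(u_j\cdot\zeta(x)+b_js(x)\big)$$
satisfies $f(x_k)=y_k$. Each linear form inside $\sigma$ has coefficients of size at most $C/\sqrt D$. Moving $|a_j|$ into the first layer gives
$$\Gamma_\infty(W)\le D\cdot\frac C{\sqrt D}\sum_j|a_j|\le C'J^4\sqrt m.\qquad∎$$

## Appendix B. Reducing the Width

The following lemma applies Maurey's sampling argument at each layer.

**Lemma 1.** *If $\Gamma_p(f)<B$, then for any distribution on $[-1,1]^D$ and any $h\ge1$ there is a width-$h$ network $V$ with $\Gamma_p(V)\le CB$ and $\mathbb E_x|f_V(x)-f(x)|\le CB/\sqrt h$.*

**Proof.** Assume that $B=1$ and that $f$ is computed by a $p$-averaged network. In each hidden layer, independently draw $h$ units from $\pi_l$, and replace averages over that layer by empirical averages. Keep all the inputs.

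Fix $x$. For every original unit $u$, let $\hat z_l(u)$ be the pre-activation computed from the sampled lower layers, and put $e_l=\max_u\mathbb E|\hat z_l(u)-z_l(u)|$. Then $e_1=0$. For $l\ge2$, with $v_1,\dots,v_h$ the units sampled from layer $l-1$,
$$|\hat z_l(u)-z_l(u)|\le\Big|\frac1h\sum_jK_l(u,v_j)\,o_{l-1}(v_j)-z_l(u)\Big|+\frac1h\sum_j|K_l(u,v_j)|\,|\hat z_{l-1}(v_j)-z_{l-1}(v_j)|.$$
The first term has expectation at most $h^{-1/2}$, because $p\ge2$. The second has expectation at most $e_{l-1}$, because the $v_j$ are independent of the lower samples. Thus $e_d\le d/\sqrt h$.

Let $n_0=D$, $n_d=1$, and $n_l=h$ otherwise. The sampled weights are $V_l=K_l/n_{l-1}$ on the sampled pairs. Let $X_l$ be the $L^p$ norm of $K_l$ under the uniform measure on these pairs. Then $\mathbb EX_l\le1$. Since $p^*\le p$,
$$\|V_l\|_{p,p^*}\le(n_l/n_{l-1})^{1/p^*}X_l,$$
and so $\Gamma_p(V)\le\prod_lX_l$. By Markov's inequality, with probability at least $1/2$, every $X_l$ is at most $2(d+1)$ and $\mathbb E_x|f_V-f|\le2(d+1)d/\sqrt h$. ∎

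## Appendix C. Proof of Theorem 2

**Upper bound.** Use the identity $\max(0,a,b)=\sigma\big(\sigma(a-b)+\sigma(b)-\sigma(-b)\big)$ in each block. The three layers have $(p,p^*)$ norms $O(n^{1/p^*})$, $O(n^{1/p^*})$ and $n^{1/p}$. Since $f_n\ge0$, further layers need only one unit of weight one.

**Lower bound.** Suppose $f_n=B\,F_1$, where $F_1$ is a $p$-averaged network. For a hidden unit $u$ in layer $l$, let $\omega(u)$ be the sum, over paths from $u$ to the output, of the product of the absolute edge weights $\pi|K|$. The absolute incoming weights of any unit sum to at most one, so $\omega$ sums to at most one on each layer. Give $u$ the mass $\pi_l(u)+\omega(u)$. The total mass is at most $2d$.

We construct networks $F_k$ with the same weights, in which each hidden unit is either *undecided*, with activation $\sigma$, or *decided*, with the identity or zero as its activation. Given such a network $F$ and a point $e$, form $F'$ by deciding each undecided unit whose pre-activation at $e$ is non-zero, according to its sign. Induction over the layers shows that, for each $x$ and all sufficiently small $t>0$,
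$$F(e+tx)=F(e)+tF'(x). \tag{8}$$

At stage $k$, let $e_1,e_2,e_3$ be the vectors $(1,0)$, $(0,1)$, $(-1,-1)$ placed in block $k$. Let $U_k$ be the set of undecided units of $F_k$ with non-zero pre-activation at one of the six points $\pm e_i$. One of these points decides at least a sixth of the mass of $U_k$. Use it to form $F_{k+1}$.

By (8), $BF_k=f_n$ on inputs supported on blocks $k,\dots,n$. No unit is decided twice, so some $U_k$ has mass at most $\beta=12d/n$. Fix this $k$, and consider only its six points. There, the undecided units outside $U_k$ output zero, so we may switch them off.

Write $\sigma(z)=z/2+|z|/2$ on $U_k$. Dropping the terms $|z|/2$ gives a linear network $F^0$, with pre-activations $z^0$. By Hölder's inequality, all pre-activations at the six points are bounded by $\tau=(2/D)^{1/p^*}$. For every unit $u$, the same inequality gives
$$\sum_{v\in U_k}\pi_{l-1}(v)|K_l(u,v)|\le\beta^{1/p^*}.$$
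Induction over the layers therefore yields $|z(u)-z^0(u)|\le d\tau\beta^{1/p^*}$. Treating the dropped terms as additional inputs to the linear network, we also have
$$F_k=F^0+\tfrac12\sum_{u\in U_k}b(u)\,|z(u)|,$$
where the coefficients satisfy $|b(u)|\le\omega(u)$ and do not depend on the point.

Finally, let $I(F)=\sum_{i=1}^3\big(F(e_i)-F(-e_i)\big)$. It vanishes on $F^0$ because $e_1+e_2+e_3=0$, and on each $|z^0(u)|$ because these functions are even. Direct evaluation gives $I(f_n)=1$. Hence
$$1/B=I(F_k)\le3d\,\tau\,\beta^{1+1/p^*},$$
and so $B\ge c\,D^{1/p^*}n^{2-1/p}$. ∎
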